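# Stein's phenomenon in linear regression with uncorrelated errors of known variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=X\beta+\epsilon$ with $n$ observations, $p$ unrestricted coefficients and weighted squared error loss. The errors are uncorrelated and have a known common variance, but their distribution is unknown. The least-squares estimator is minimax, and we ask when it is the only minimax estimator. Suppose that the $q$th absolute moments of the errors are bounded by a constant exceeding their normal value. For every design of full rank, we prove that a single estimator improves on least squares for all such errors if and only if $p\ge3$ and $q\ge3$. For connected designs we also solve the problem under an additional bound on moments of order $r\in[1,2]$ of the products $\epsilon_i\epsilon_j$. In these designs, an improvement for all pairwise independent errors of the given variance exists if and only if $p\ge3$ and $n\ge p+2$. When only the $q$th moments are bounded, with $2<q<3$ and $p\ge2$, a small increase $\eta$ in maximal risk buys a reduction in risk of exact order $\eta^{(3-q)/2}$.

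*Keywords:* Linear regression; Minimax estimator; Stein's phenomenon; Moment conditions

## 1. Introduction

Let a vector $Y\in R^n$ be observed according to the model

$$Y=X\beta+\epsilon, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p$ and $\beta\in R^p$ is unknown. The distribution of $\epsilon$ is an unknown member of the class

$$\mathscr P=\{P:\ E_P\epsilon=0,\ \operatorname{Cov}_P(\epsilon)=\sigma^2I_n\}.$$

Except in Section 4, the number $\sigma>0$ is known. An estimator is any Borel map $\widehat\beta:R^n\to R^p$. For a given positive definite matrix $A$, its risk is

$$R(\widehat\beta,\beta,P)=E_P(\widehat\beta(Y)-\beta)'A(\widehat\beta(Y)-\beta).$$

The least-squares estimator $\widehat\beta_{\rm LS}$ has the constant risk $R_0=\sigma^2\operatorname{tr}\{A(X'X)^{-1}\}$. It is minimax over every class $\mathscr Q\subset\mathscr P$ that contains the normal law (cf. Radner, 1958). The minimax estimators over such a class are therefore those whose risk never exceeds $R_0$. We say that *Stein's phenomenon occurs in* $\mathscr Q$ if a single estimator satisfies

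$$R(\widehat\beta,\beta,P)<R_0\qquad\text{for all }\beta\in R^p,\ P\in\mathscr Q.$$

Wilczyński (2007) asked what the use of linear estimators costs when only two moments of the errors are known. He proved that it costs nothing in maximal risk over $\mathscr P$ when $\beta$ lies in an ellipsoid, provided that the matrices of the design, the loss and the ellipsoid have common eigenvectors. Maximal risk does not settle the matter, however. Under normal errors least squares is minimax too, yet for $p\ge3$ a nonlinear estimator is better at every $\beta$ (Stein, 1956). We ask what must be added to the assumptions defining $\mathscr P$ before such an improvement becomes possible.

Many sufficient conditions are known. James and Stein (1961) treated non-normal errors under a bound on fourth moments, and Brown (1966) treated general location families. Improved estimators were constructed by Shinozaki (1984) for independent coordinates with four moments, and by Cellier et al. (1989) for elliptical errors. Xu (1997) used second and third moments of sign-invariant errors. Fathi et al. (2022) obtained risk bounds for shrinkage through Stein kernels and zero-bias distributions. We do not know of an earlier converse that identifies the moments needed when the errors are merely uncorrelated.

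Fix $q\ge2$, $1\le r\le2$ and a constant $K$ greater than the $q$th absolute moment of $N(0,1)$. In particular, $K>1$. Put

$$\mathscr P_{q,r}=\{P\in\mathscr P:\ E_P|\epsilon_i|^q\le K\sigma^q\ \text{ for all } i,\quad E_P|\epsilon_i\epsilon_j|^r\le K\sigma^{2r}\ \text{ for all } i\ne j\}. \tag{2}$$

The first restriction is void when $q=2$ and the second when $r=1$, so $\mathscr P_{2,1}=\mathscr P$. The class $\mathscr P_{2,2}$ contains every law in $\mathscr P$ with pairwise independent coordinates.

Let $H=X(X'X)^{-1}X'$. For $r>1$ we use the following assumption. It holds, for instance, if $n>p$ and any $p$ rows of $X$ are linearly independent.

**Condition 1.** The design is connected: the graph on $\{1,\dots,n\}$ in which $i\neq j$ are joined when $H_{ij}\ne0$ is connected.

Under this condition and for $p\ge3$, the table shows when Stein's phenomenon occurs in $\mathscr P_{q,r}$.

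| | $1\le r<3/2$ | $3/2\le r<2$ | $r=2$ |
|---|---|---|---|
| $q=2$ | no | no | if and only if $n\ge p+2$ |
| $2<q<3$ | no | yes | yes |
| $q\ge3$ | yes | yes | yes |

Wherever it does not occur, least squares is the only minimax estimator. The last row follows by refining the Taylor expansion of Stein (1956). The main work lies in the negative entries and in the upper right corner.

## 2. Main result

The normal case is classical (Stein, 1956; James and Stein, 1961).

**Theorem 1.** *If the errors in* (1) *are $N(0,\sigma^2I_n)$ with known $\sigma$, and $A=X'X$, then $\widehat\beta_{\rm LS}$ is admissible if and only if $p\le2$.*

To treat the classes (2) we first put the problem in a canonical form. By rescaling, we take $\sigma=1$ in the proofs of Sections 2 and 3. Let $\mathscr V$ be the column space of $X$, let $M=I_n-H$, and write $\theta=X\beta$. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis of $R^n$.

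Since $X'$ maps $\mathscr V$ bijectively onto $R^p$, every estimator can be written uniquely as

$$\widehat\beta(Y)=\widehat\beta_{\rm LS}(Y)-A^{-1}X'g(Y),\qquad g:R^n\to\mathscr V. \tag{3}$$

Its gain over least squares is

$$\Delta(\theta,P)=R_0-R(\widehat\beta,\beta,P)=E_P\big[2\epsilon'g(\theta+\epsilon)-\|g(\theta+\epsilon)\|_*^2\big], \tag{4}$$

where $\|v\|_*^2=v'XA^{-1}X'v$. On $\mathscr V$ this norm is equivalent to $|\cdot|$. The letters $c,C$ denote positive constants that depend only on $X,A,q,r,K$ and may change from line to line.

The least favourable errors of Wilczyński (2007) move an observation to one fixed point with positive probability, whatever the parameter. We combine this idea with the diffuse priors of Blyth (1951). For $x\in R^n$ and small $\tau\ge0$, define

$$P_{x,\tau}=\tau\delta_x+(1-\tau)N(m,\Sigma),\qquad m=-\frac{\tau x}{1-\tau},\qquad \Sigma=\frac{I_n}{1-\tau}-\frac{\tau xx'}{(1-\tau)^2}.$$

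This law has mean zero and covariance $I_n$.

**Lemma 1.** *Let $L\ge1$, $0<\pi\le1/(64L^2)$ and $\eta\ge0$. Suppose that $\Delta(\theta,P_{x,\tau})\ge-\eta$ whenever $\theta\in\mathscr V$, $|x|\le4L$ and $0\le\tau\le\pi$. Then, for every $y$ with $\ell:=1+|My|\le L$,*

$$|g(y)|\le C\left(\frac{\eta+L^{-2}}{\pi L}+\pi L\ell^2\right). \tag{5}$$

**Proof.** Assume that $g(y)\ne0$ and put $u=g(y)/|g(y)|$. Fix a smooth function $\chi:\mathscr V\to[0,1]$ that vanishes outside the unit ball and equals one on the ball of radius $1/2$. Give $\theta$ the normal prior on $\mathscr V$ with mean $Hy$ and covariance $L^2H$, and denote its density by $w$. Given $\theta$, let the error have the law $P_{x,\tau}$ with

$$x=y-\theta,\qquad \tau=\pi\chi\big((\theta-Hy)/L-2u\big).$$

Where $\tau=0$, this is the standard normal law. Where $\tau>0$, we have $|x|\le4L$ and $x'g(y)\le-L|g(y)|$. In all cases the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

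The prior mean of $\Delta$ is at least $-\eta$. The atoms produce the observation $y$, and $\tau=\pi$ with prior probability at least $c$. Hence the atoms contribute at most $-c\pi L|g(y)|$ to this mean.

The rest of the joint law of $(\theta,\epsilon)$ has the density

$$f(\theta,\epsilon)=w(\theta)(1-\tau)\varphi_{m,\Sigma}(\epsilon),$$

where $\varphi_{m,\Sigma}$ is the normal density and $\tau,m,\Sigma$ are smooth functions of $\theta$. Put

$$s=\Sigma^{-1}(\epsilon-m)=-\nabla_\epsilon\log f,\qquad W=H\Sigma H.$$

Then $H\epsilon=Hm+H\Sigma Ms+Ws$. For fixed $z\in R^n$, the gradient of $\theta\mapsto f(\theta,z-\theta)$ on $\mathscr V$ is $(\nabla_\theta\log f+Hs)f$. Integration by parts on $\mathscr V$, with $\epsilon=z-\theta$, therefore gives

$$\int H\epsilon\,f\,d\theta=\int\zeta f\,d\theta,\qquad \zeta=Hm+H\Sigma Ms-W\nabla_\theta\log f-\operatorname{div}_\theta W.$$

Here the divergence is taken row by row in an orthonormal basis of $\mathscr V$.

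The risk is bounded under the laws used, so $\iint|g(\theta+\epsilon)|^2f<\infty$. By Fubini's theorem, the remaining contribution to the prior mean of $\Delta$ is

$$\iint\big(2\zeta'g(\theta+\epsilon)-\|g(\theta+\epsilon)\|_*^2\big)f\le C\iint|\zeta|^2f.$$

We have $|Hm|\le C\pi L$. Since $Mx=My$, the operator norm of $H\Sigma M$ is at most $C\pi L|My|$. The first derivatives of $\tau,m,\Sigma$ with respect to $\theta$ are bounded by $C\pi L\le C/L$, and $\int|\nabla\log w|^2w=p/L^2$. Thus

$$\iint|\zeta|^2f\le C(L^{-2}+\pi^2L^2\ell^2).$$

Adding the two contributions gives

$$c\pi L|g(y)|\le\eta+C(L^{-2}+\pi^2L^2\ell^2),$$

which is (5). $\square$

The next lemma shows that one residual degree of freedom is not enough, even for independent errors. Its proof averages with an invariant mean, as in the Hunt–Stein theorem.

**Lemma 2.** *Let Condition 1 hold and let $n=p+1$. If $\Delta(\theta,P)\ge0$ for all $\theta\in\mathscr V$ and all finitely supported product laws $P\in\mathscr P$, then $g\equiv0$.*

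**Proof.** We have $M=uu'$ for a unit vector $u$, and Condition 1 implies that every $u_i\ne0$. Put $D=\operatorname{diag}(u)$, $\alpha_i=u_i^2$ and $S(y)=\sum_i y_i$.

Call a function $\phi:R^n\to R^n$ *feasible* if $\sum_i\alpha_i\phi_i\equiv0$ and

$$E\big[x'\phi(\mu+x)-|\phi(\mu+x)|^2\big]\ge0 \tag{6}$$

whenever $S(\mu)=0$ and $x_1,\dots,x_n$ are independent, finitely valued and centred, with variances $\alpha_1,\dots,\alpha_n$. By (4), the function $\phi(y)=cD^{-1}g(D^{-1}y)$ is feasible for small $c$. It suffices to show that every feasible function vanishes.

By the Cauchy–Schwarz inequality, (6) implies $E|\phi(\mu+x)|^2\le1$. For each real $t$, one of the permitted laws gives the point $te_1$ probability at least $c/(1+t^2)$. Taking $t=S(y)$ and $\mu=y-te_1$, we obtain

$$|\phi(y)|\le C(1+|S(y)|). \tag{7}$$

Let $\operatorname{Av}_t$ be a positive linear functional on all bounded functions of $t\in R$, normalized by $\operatorname{Av}_t1=1$ and invariant under translations. Such a functional exists on every abelian group (see Greenleaf, 1969). By symmetrizing, we may also make it invariant under $t\mapsto-t$. It vanishes on functions that tend to zero as $|t|\to\infty$, so we may apply it to bounded functions defined only for large $|t|$.

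We prove the following claim by induction on the number of blocks: if $\phi$ is feasible and depends on $y$ only through the sums of its coordinates over the blocks of a partition of $\{1,\dots,n\}$, then $\phi\equiv0$. The partition into singletons then gives the lemma.

For such a function $\phi$ and a block $B$, put

$$\lambda_i(y)=\operatorname{Av}_t\frac{\phi_i(y+te_i)}t,\qquad \lambda_B=\sum_{i\in B}\alpha_i\lambda_i.$$

By (7), $|\lambda_i|\le C$. Moreover, $\lambda_i(y+se_j)=\lambda_i(y)$ for all $s$ whenever $j$ lies in the block of $i$.

*Step 1: $\lambda_B\le0$.* By the last identity it is enough to consider a point $\mu$ with $S(\mu)=0$. Fix $i\in B$. Since $\sum_j\alpha_j\phi_j=0$,

$$\lambda_B(\mu)=-\sum_{j\notin B}\alpha_j\operatorname{Av}_t\frac{\phi_j(\mu+te_i)}t. \tag{8}$$

If there is only one block, the sum is empty. Otherwise fix $j\notin B$ and put

$$d=e_i-e_j,\qquad \bar\phi(y)=\operatorname{Av}_t\phi(y+td).$$

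This function is well defined by (7). It is feasible by Jensen's inequality, because the expectations in (6) are finite sums. It depends only on the block sums of the partition obtained by merging the blocks of $i$ and $j$. The induction hypothesis gives $\bar\phi\equiv0$.

For $|t|>b\ge1$, apply (6) at $\mu+td$ with

$$\Pr(x_l=\pm b)=\frac{\alpha_l}{2b^2}\quad(l\ne j),\qquad \Pr(x_j=t)=\frac{\alpha_j}{2t^2},\qquad \Pr(x_j=\pm b)=\frac{\alpha_j}{4b^2}\Big(1\mp\frac bt\Big).$$

Each probability refers to a single sign, and all remaining mass is placed at zero. We obtain $E\,x'\phi(\mu+td+x)\ge0$.

The outcomes with $x_j\ne t$ do not depend on $t$, and their probabilities converge as $|t|\to\infty$. After $\operatorname{Av}_t$ is applied, they contribute a linear combination of values of $\bar\phi$, which is zero. Given $x_j=t$, all other coordinates vanish with probability at least $1-b^{-2}$. By (7), the outcomes with $x_j=t$ therefore contribute

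$$\frac{\alpha_j}2\,\frac{\phi_j(\mu+te_i)}t+O(b^{-2}),$$

uniformly in $t$. Applying $\operatorname{Av}_t$ and letting $b\to\infty$ shows that each average in (8) is non-negative. Hence $\lambda_B\le0$.

*Step 2: $\phi\equiv0$.* Fix $i$, a point $\mu$ with $S(\mu)=0$, and a finitely valued centred variable $\xi$ with variance $v\le\alpha_i$. For large $|t|$, apply (6) with the following laws.

- For $l\ne i$, the variable $x_l$ jumps to each of $\pm t$ with probability $\alpha_l/(2t^2)$, and is zero otherwise.
- The variable $x_i$ jumps to each of $\pm t$ with probability $(\alpha_i-v)/\{2(t^2-v)\}$, and is distributed as $\xi$ otherwise.

By (7), the outcomes with two or more jumps contribute $O(t^{-2})$. On the outcomes with one jump we discard the term $-|\phi|^2$, which preserves the inequality. After $\operatorname{Av}_t$ is applied, a jump in coordinate $l\neq i$ contributes $\alpha_lE\lambda_l(\mu+\xi e_i)$, and a jump in coordinate $i$ contributes $(\alpha_i-v)\lambda_i(\mu)$. Writing

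$$h(s)=s\phi_i(\mu+se_i)-|\phi(\mu+se_i)|^2-\lambda_i(\mu)s^2,$$

we conclude from Step 1 that

$$Eh(\xi)\ge-E\sum_B\lambda_B(\mu+\xi e_i)\ge0. \tag{9}$$

The choice $\xi=0$ gives $\phi(\mu)=0$ and $\lambda_B(\mu)=0$ for every $B$. Since $\mu$ is arbitrary, $\lambda_B\equiv0$.

The choice $\xi=\pm s$ with equal probabilities gives $|\phi(\mu+se_i)|\le C|s|$ for small $s$. Thus $h(s)=O(s^2)$ as $s\to0$.

Finally, fix $t\ne0$ and let $\xi$ take the values $t$ and $-s$, where $s$ is small and has the sign of $t$. Then (9) gives $h(t)\ge-(t/s)h(-s)$. Letting $s\to0$, we get $h(t)\ge0$.

Now let $t=S(y)\ne0$. The last inequality, at $\mu=y-te_i$, reads

$$t\phi_i(y)-|\phi(y)|^2\ge t^2\lambda_i(y).$$

Multiplying by $\alpha_i$ and summing gives $-|\phi(y)|^2\ge t^2\sum_B\lambda_B(y)=0$. Hence $\phi\equiv0$. The induction hypothesis was not used in the case of one block, so the induction is complete. $\square$

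With a second residual degree of freedom, the residuals suggest a correction that points the right way whichever single observation carries a gross error.

**Lemma 3.** *Let Condition 1 hold and let $n\ge p+2$. There is a continuous map $T:R^n\to\mathscr V$ such that $T(y)=T(My)$, $T(ty)=t^3T(y)$ for all real $t$, and $e_i'T(e_i)>0$ for every $i$.*

**Proof.** Condition 1 implies $Me_i\ne0$ for every $i$. Choose one unit vector on each of the distinct lines spanned by $Me_1,\dots,Me_n$, and call the resulting set $\mathscr U$. For $u\in\mathscr U$, let $J$ be the set of indices $i$ for which $Me_i$ is parallel to $u$. For these indices, $Me_i=u_iu$ and $u_i\ne0$.

Let $u_J$ be obtained from $u$ by setting the coordinates outside $J$ to zero. We claim that $|u_J|<1$. Otherwise $H_{ij}=-u_iu_j=0$ for all $i\in J$ and $j\notin J$. Condition 1 would then force $J=\{1,\dots,n\}$, and $M$ would have rank one.

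It follows that the vector

$$w_u=Hu_J=u_J-|u_J|^2u$$

satisfies $u_i(w_u)_i>0$ for all $i\in J$. Put $T(y)=0$ if $My=0$, and otherwise

$$T(y)=\sum_{u\in\mathscr U}(u'y)^3\left(\frac{|u'y|}{|My|}\right)^{N}w_u.$$

In $e_i'T(e_i)$, the term with $u$ parallel to $Me_i$ is positive and does not depend on $N$. All other terms tend to zero as $N\to\infty$. Any sufficiently large $N$ will do. $\square$

The last lemma concerns a shrinkage term of Stein's type. For $a\ge1$ and $2<\nu\le3$, put

$$\langle y\rangle=(a^2+|y|^2)^{1/2},\qquad G(y)=\langle y\rangle^{1-\nu}Hy,\qquad \rho=\langle\theta\rangle,$$

$$\Omega=|\epsilon|\,\big|G(\theta+\epsilon)-G(\theta)-DG(\theta)\epsilon\big|,$$

where $DG$ is the derivative of $G$.

**Lemma 4.** *The following bounds hold for all $\theta\in\mathscr V$ and $P\in\mathscr P$, with constants independent of $a$:*

$$E\epsilon'G(\theta+\epsilon)\ge(p+1-\nu)\rho^{1-\nu}-E\Omega,\qquad E|G(\theta+\epsilon)|^2\le C\rho^{4-2\nu}, \tag{10}$$

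$$\Omega\le\begin{cases}C|\epsilon|^3\rho^{-\nu}&\text{if }|\epsilon|\le\rho/2,\\ |\epsilon|\,|G(\theta+\epsilon)|+C|\epsilon|^2\rho^{1-\nu}&\text{if }|\epsilon|>\rho/2,\end{cases} \tag{11}$$

$$\Omega\le Ca^{2-\nu}\rho^{1-\nu}|\epsilon|^\nu. \tag{12}$$

**Proof.** We have $|G(y)|\le\langle y\rangle^{2-\nu}\le a^{2-\nu}$. The first and second derivatives of $G$ are bounded by $C\langle y\rangle^{1-\nu}$ and $C\langle y\rangle^{-\nu}$, respectively. If $|\epsilon|\le\rho/2$, then $\langle\cdot\rangle\ge\rho/2$ on the segment from $\theta$ to $\theta+\epsilon$, and Taylor's formula gives the first case of (11). The triangle inequality gives the second. Since $\rho\ge a$, each case implies (12).

The first bound in (10) follows from $E\epsilon=0$, $E\epsilon\epsilon'=I_n$ and

$$\operatorname{tr}DG(\theta)=p\rho^{1-\nu}-(\nu-1)|\theta|^2\rho^{-1-\nu}.$$

For the second, note that $E|G(\theta+\epsilon)|^2\le C\rho^{4-2\nu}+P(|\epsilon|>\rho/2)$, and that the last probability is at most $4n\rho^{-2}\le4n\rho^{4-2\nu}$. $\square$

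We can now prove the classification announced in the Introduction.

**Theorem 2.** *Consider model* (1) *with known $\sigma$ and the class $\mathscr P_{q,r}$ defined by* (2)*, where $q\ge2$ and $1\le r\le2$. If $r>1$, assume Condition 1. Then Stein's phenomenon occurs in $\mathscr P_{q,r}$ if and only if $p\ge3$ and at least one of the following holds:*

(a) $q\ge3$;

(b) $q>2$ *and* $r\ge3/2$;

(c) $r=2$ *and* $n\ge p+2$.

*When it occurs, there are an estimator $\widehat\beta$ and a constant $c>0$ such that*

$$R(\widehat\beta,\beta,P)\le R_0-\frac{c\sigma^4}{\sigma^2+|X\beta|^2}\qquad\text{for all }\beta\in R^p,\ P\in\mathscr P_{q,r}. \tag{13}$$

*In every other case, $\widehat\beta_{\rm LS}$ is the only minimax estimator over $\mathscr P_{q,r}$.*

**Proof.** *Sufficiency.* Let $p\ge3$ and take $\nu=3$ in Lemma 4. In each case we shall choose $a$ and a square integrable correction $g_0$ such that

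$$E\epsilon'g_0(Y)\ge c\big(E|g_0(Y)|^2+\rho^{-2}\big) \tag{14}$$

for all $\theta$ and all $P\in\mathscr P_{q,r}$. By (4), the choice $g=\gamma g_0$ in (3) then gives (13) for a sufficiently small $\gamma>0$.

In case (a), $E|\epsilon|^3\le C$. By (10) and (12),

$$E\epsilon'G(Y)\ge(1-C/a)\rho^{-2},\qquad E|G(Y)|^2\le C\rho^{-2}.$$

Thus $g_0=G$ satisfies (14) when $a$ is large.

For the other two cases, put

$$\Xi(x)=\max_{i\ne j}|x_ix_j|,\qquad \mathscr C=\{x:\ \Xi(x)\le c_1|x|^2\}.$$

On the unit sphere, $\Xi$ vanishes only at the points $\pm e_i$, and $Me_i\ne0$ by Condition 1. By compactness we can choose $c_1>0$ so that $|Mx|\ge c|x|$ on $\mathscr C$. In case (c), Lemma 3 allows us to require also that $x'T(x)\ge c|x|^4$ on $\mathscr C$.

If $0\ne\epsilon\in\mathscr C$, then $|G(\theta+\epsilon)|\le1/|M\epsilon|\le C/|\epsilon|$. Using (11) on $\mathscr C$ and (12) outside it, we obtain

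$$\Omega\le\frac C{\rho^2}\left(|\epsilon|^2\min\Big\{1,\frac{|\epsilon|}\rho\Big\}+\frac{\Xi(\epsilon)^{3/2}}a\right). \tag{15}$$

In case (b) we may assume that $q<3$. Since $E|\epsilon|^q$ and $E\,\Xi(\epsilon)^{3/2}$ are bounded, (15) gives

$$E\Omega\le C(a^{2-q}+a^{-1})\rho^{-2}.$$

Again $g_0=G$ satisfies (14) when $a$ is large.

In case (c), put

$$F(y)=\frac{T(y)}{\langle y\rangle^2},\qquad Q=|\epsilon|^2\min\{1,|\epsilon|^2/\rho^2\}.$$

We have $T(\theta+\epsilon)=T(\epsilon)$ and $|T(\epsilon)|\le C|M\epsilon|^3$. Moreover, $\langle\theta+\epsilon\rangle$ is always at least $|M\epsilon|$, and it is at least $\rho/2$ when $|\epsilon|\le\rho/2$. Hence

$$|F(Y)|\le C|\epsilon|\min\{1,|\epsilon|^2/\rho^2\},$$

so that $|\epsilon'F(Y)|\le CQ$ and $|F(Y)|^2\le CQ$.

If $\epsilon\in\mathscr C$, then $\epsilon'F(Y)\ge c|\epsilon|^4/(\rho+|\epsilon|)^2\ge cQ/4$. If $\epsilon\notin\mathscr C$, then $Q\le C\,\Xi(\epsilon)^2/\rho^2$. As $E\,\Xi(\epsilon)^2\le C$, it follows that

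$$E\epsilon'F(Y)\ge cEQ-C\rho^{-2}. \tag{16}$$

The first term on the right of (15) is $C|\epsilon|Q^{1/2}/\rho^2$, which is at most $Ca^{-1}(|\epsilon|^2/\rho^2+Q)$. Therefore

$$E\Omega\le Ca^{-1}(\rho^{-2}+EQ). \tag{17}$$

Take $g_0=G+\kappa F$ with $0<\kappa\le1$. By (10), (16) and (17),

$$E\epsilon'g_0(Y)\ge(1-C\kappa-C/a)\rho^{-2}+(c\kappa-C/a)EQ,$$

$$E|g_0(Y)|^2\le C(\rho^{-2}+EQ).$$

Here $EQ\le n$, and the constants do not depend on $\kappa$ or $a$. Choosing first $\kappa$ small and then $a$ large proves (14).

*Necessity and uniqueness.* Suppose that $\Delta\ge0$ on $\mathscr V\times\mathscr P_{q,r}$ and that the condition of the theorem fails. We show that $g\equiv0$.

Put $k=\max(q,2r)$. If $c_0>0$ is small enough, then

$$P_{x,\tau}\in\mathscr P_{q,r}\qquad\text{whenever }L\ge1,\ |x|\le4L,\ 0\le\tau\le c_0L^{-k}. \tag{18}$$

Indeed, the atom adds at most $4^kc_0$ to each moment in (2). The parameters $(m,\Sigma)$ are within $Cc_0$ of $(0,I_n)$, and the standard normal law satisfies the inequalities in (2) strictly. Lemma 1, with $\eta=0$ and $\pi=c_0L^{-k}$, now gives

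$$|g(y)|\le C(L^{k-3}+\ell^2L^{1-k})\qquad\text{for all }L\ge\ell=1+|My|. \tag{19}$$

The following four cases cover all possibilities.

*Case 1: $p\le2$.* Under normal errors, (4) gives $2E\epsilon'g(Y)\ge cE|g(Y)|^2$. As an estimator of $\theta$ under Euclidean loss, $HY-(c/2)g(Y)$ therefore gains at least $(c^2/4)E|g(Y)|^2$ over $HY$. Theorem 1 implies that $g=0$ almost everywhere. For any $y$ and small $\tau>0$, we then have

$$0\le\Delta(Hy,P_{My,\tau})=-\tau\|g(y)\|_*^2.$$

Thus $g(y)=0$.

*Case 2: $q<3$ and $r<3/2$.* Here $k<3$. Letting $L\to\infty$ in (19) gives $g(y)=0$.

*Case 3: $q=2$ and $3/2\le r<2$.* Here $3\le k<4$, and (19) with $L=\ell$ gives $|g(y)|\le C(1+|My|)^{k-3}$. For fixed $\theta\in\mathscr V$, the function

$$h(x)=2x'g(\theta+x)-\|g(\theta+x)\|_*^2$$

is therefore $o(|x|^2)$ as $|x|\to\infty$.

Let $P_0$ be any finitely supported centred law whose covariance is a multiple of $I_n$. Fix a small $\lambda>0$. For large $t$, mix $(1-\lambda)\delta_0+\lambda P_0$ with the uniform law on the $2n$ points $\pm te_i$, giving the latter the weight $O(t^{-2})$ that makes the covariance equal to $I_n$. These points add nothing to $E|\epsilon_i\epsilon_j|^r$ for $i\neq j$, so the mixture belongs to $\mathscr P_{2,r}$. Letting $t\to\infty$ yields

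$$(1-\lambda)h(0)+\lambda\int h\,dP_0\ge0.$$

Since $h(0)\le0$, we conclude that $\int h\,dP_0\ge0$ for every such $P_0$.

Given $y$, take $\theta=Hy$ and $v=My$, and choose vectors $b_1,\dots,b_n$ with

$$\sum_jb_jb_j'=(|v|^2I_n-vv')/4.$$

For large $t$, let $P_0$ put mass $1/4$ at each of $\pm v$, mass $t^{-2}$ at each of $\pm tb_j$, and the remaining mass at zero. Its covariance is $|v|^2I_n/2$. Letting $t\to\infty$ gives

$$h(v)+h(-v)+2h(0)\ge0.$$

All three terms are non-positive because $v\perp\mathscr V$. Hence $\|g(y)\|_*^2=-h(v)=0$.

*Case 4: $p\ge3$, $q=r=2$ and $n\le p+1$.* Condition 1 excludes $n=p$. The class $\mathscr P_{2,2}$ contains all product laws in $\mathscr P$, so Lemma 2 gives $g\equiv0$. $\square$

For $\sigma=1$, the estimator constructed in the proof is

$$\widehat\beta(Y)=\widehat\beta_{\rm LS}(Y)-\gamma A^{-1}X'\,\frac{HY+\kappa T(Y)}{a^2+|Y|^2},$$

with $\kappa=0$ in cases (a) and (b). We have not optimized the constants, and the guaranteed gain may be small.

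The case $r=1$ needs no assumption on the design beyond full rank.

**Corollary 1.** *For known $\sigma$ and every design of rank $p$, Stein's phenomenon occurs in $\mathscr P_{q,1}$ if and only if $p\ge3$ and $q\ge3$. Otherwise $\widehat\beta_{\rm LS}$ is the only minimax estimator over this class.*

The corner $q=r=2$ settles several familiar models in which no error needs a moment of order above two.

**Corollary 2.** *Let $\sigma$ be known and let Condition 1 hold. Let $\mathscr Q$ be one of the following three classes: the laws in $\mathscr P$ with independent coordinates, those with pairwise independent coordinates, or those whose coordinates are martingale differences with conditional variance $\sigma^2$. Then Stein's phenomenon occurs in $\mathscr Q$ if and only if $p\ge3$ and $n\ge p+2$.*

**Proof.** In each class $E\epsilon_i^2\epsilon_j^2=\sigma^4$ for $i\ne j$. Hence $\mathscr Q\subset\mathscr P_{2,2}$, and Theorem 2 gives sufficiency.

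Each class also contains all product laws in $\mathscr P$. If $p\le2$, the first part of Case 1 above excludes an improvement under normal errors. If $p\ge3$ and $n\le p+1$, then $n=p+1$ by Condition 1, and Lemma 2 applies. $\square$

## 3. The case of fewer than three moments

The threshold in Corollary 1 is sharp beyond the scale of powers. Let $\Phi\ge0$ be non-decreasing, with $\Phi(t)=o(t^3)$. Choose $\pi=\pi(L)$ so that, as $L\to\infty$,

$$\pi L^3\to\infty,\qquad \pi L^2\to0,\qquad \pi\Phi(4L)\to0.$$

The laws used in Lemma 1 then converge uniformly to the normal law in total variation, and their values of $E\Phi(|\epsilon|)$ converge uniformly to the normal value. For $\eta=0$, the right side of (5) tends to zero. Thus least squares remains the only minimax estimator over the laws in $\mathscr P$ that lie within any prescribed positive distance of the normal law in both of these senses.

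For $q<3$, any improvement must therefore be paid for by an increase in maximal risk. Trade-offs of this kind were studied by Hodges and Lehmann (1952) and, for a normal mean, by Bickel (1983). The next theorem gives the exact order of the trade-off in our setting.

**Theorem 3.** *Let $\sigma$ be known, $p\ge2$ and $2<q<3$. For every design of rank $p$ there are constants $c,C>0$ such that the following holds for $0<\eta\le1$.*

(i) *If $R(\widehat\beta,\beta,P)\le R_0+\eta\sigma^2$ for all $\beta\in R^p$ and $P\in\mathscr P_{q,1}$, then, for all these $\beta$ and $P$,*

$$R(\widehat\beta,\beta,P)\ge R_0-C\eta^{(3-q)/2}\sigma^2.$$

(ii) *Some estimator satisfies the hypothesis of* (i) *and, for all $P\in\mathscr P_{q,1}$,*

$$R(\widehat\beta,0,P)\le R_0-c\eta^{(3-q)/2}\sigma^2.$$

**Proof.** By (18), Lemma 1 applies with $L=\ell\eta^{-1/2}$ and $\pi=c_0L^{-q}$. It gives

$$|g(y)|\le C(\eta L^{q-1}+L^{q-3}+\ell^2L^{1-q})\le C\eta^{(3-q)/2}(1+|My|)^{q-1}.$$

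Since $E|\epsilon|^q\le C$, we obtain $\Delta\le2E|\epsilon|\,|g(Y)|\le C\eta^{(3-q)/2}$. This proves (i).

For (ii), take $\nu=q$ in Lemma 4. As $p+1-q>0$, the bounds (10) and (12) allow us to fix $a$ so large that $E\epsilon'G(Y)\ge c\rho^{1-q}$. For $g=\gamma G$ it follows that

$$\Delta(\theta,P)\ge c\gamma\rho^{1-q}-C\gamma^2\rho^{4-2q}.$$

The right side can be negative only when $\rho^{3-q}>c/(C\gamma)$. Since $4-2q<0$, this implies $\Delta\ge-C\gamma^{2/(3-q)}$ everywhere. At $\theta=0$ we have $\rho=a$, so $\Delta(0,P)\ge c\gamma$ for small $\gamma$. It remains to take $\gamma$ equal to a sufficiently small multiple of $\eta^{(3-q)/2}$. $\square$

## 4. The case of unknown variance

Like Wilczyński (2007), we have taken $\sigma$ to be known. For the classes (2) this assumption cannot simply be removed.

Let $K\ge n^{\max(q/2,r)}$, and suppose that one estimator is at least as good as least squares for all $\beta$, all $\sigma>0$ and all corresponding laws in $\mathscr P_{q,r}$. Take an orthonormal basis $b_1,\dots,b_n$ of $R^n$ whose members lie in $\mathscr V$ or in $\mathscr V^\perp$. Let $\epsilon$ be uniform on the $2n$ points $\pm\sigma\sqrt n\,b_j$. This law belongs to $\mathscr P_{q,r}$, and (4) gives $E|g(Y)|^2\le C\sigma^2$.

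For every $\sigma$, each point of $\mathscr V$ is a value of $Y$ with probability $1/(2n)$ under a suitable $\theta$. Letting $\sigma\to0$ shows that $g=0$ on $\mathscr V$. Consequently $\epsilon'g(Y)=0$ under all these laws, and (4) forces $g(Y)=0$. Every $y\notin\mathscr V$ is a value of $Y$ for $\theta=Hy$, $\sigma=|My|/\sqrt n$ and a suitable basis. The estimator therefore equals $\widehat\beta_{\rm LS}$.

This argument uses dependent errors. It does not decide the case of unknown variance for the smaller classes in Corollary 2.

## References

Bickel, P.J., 1983. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In: Rizvi, M.H., Rustagi, J.S., Siegmund, D. (Eds.), Recent Advances in Statistics. Academic Press, New York, pp. 511–528.

Blyth, C.R., 1951. On minimax statistical decision procedures and their admissibility. Ann. Math. Statist. 22, 22–42.

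Brown, L.D., 1966. On the admissibility of invariant estimators of one or more location parameters. Ann. Math. Statist. 37, 1087–1136.

Cellier, D., Fourdrinier, D., Robert, C., 1989. Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. J. Multivariate Anal. 29, 39–52.

Fathi, M., Goldstein, L., Reinert, G., Saumard, A., 2022. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. Ann. Statist. 50, 2737–2766.

Greenleaf, F.P., 1969. Invariant Means on Topological Groups and Their Applications. Van Nostrand, New York.

Hodges, J.L., Lehmann, E.L., 1952. The use of previous experience in reaching statistical decisions. Ann. Math. Statist. 23, 396–407.

James, W., Stein, C., 1961. Estimation with quadratic loss. In: Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, pp. 361–379.

Radner, R., 1958. Minimax estimation for linear regressions. Ann. Math. Statist. 29, 1244–1250.

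Shinozaki, N., 1984. Simultaneous estimation of location parameters under quadratic loss. Ann. Statist. 12, 322–335.

Stein, C., 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In: Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, pp. 197–206.

Wilczyński, M., 2007. Minimax estimation in linear regression with ellipsoidal constraints. J. Statist. Plann. Inference 137, 79–86.

Xu, J.-L., 1997. Simultaneous estimation of location parameters for sign-invariant distributions. Ann. Statist. 25, 2259–2272.
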